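# Exact Inference in Multi-Output Gaussian Processes Without Decoupling

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian process that mixes $m$ latent processes and is observed at $n$ inputs, exact inference by Cholesky factorisation takes $O(n^3m^3)$ time and $O(n^2m^2)$ memory. Bruinsma et al. (2020) lowered these costs to $O(n^3m)$ and $O(n^2m)$ for orthogonal bases, under which the latent processes decouple. We show that decoupling is unnecessary. If the projected noise is semiseparable of order $r\le n$ and a generic invertibility condition holds, then exact inference and learning take $O(n^3m(r+1))$ time and $O(n^2m)$ memory, for arbitrary latent kernels. The case $r=0$ is the earlier result. The case $r=m$ covers *every* basis and noise covariance, without further conditions, in $O(n^3m^2)$ time when $m\le n$. The improvement persists under fast matrix multiplication. We also prove lower bounds: for $r\le\sqrt m$ and for $r=m=n$, any polynomial saving would beat exhaustive search for triangles or 5-cliques.

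## 1. Introduction

Many multi-output Gaussian processes express $p$ outputs as noisy linear combinations of $m$ independent latent processes. Bruinsma et al. (2020) call this the Instantaneous Linear Mixing Model (ILMM). A sufficient statistic, found in the Gaussian case by Higdon et al. (2008), replaces the data by noisy observations of the latent processes. For $n$ inputs, this leaves an $nm\times nm$ covariance matrix, whose factorisation is cubic in $m$.

The established way around this cost is to make the matrix block diagonal. The Orthogonal ILMM (OILMM) of Bruinsma et al. (2020) and the model of Gu & Shen (2020) do so with an orthogonal basis. Truffinet et al. (2023) parametrise all models that decouple in this way, namely those with diagonal projected noise, and Alie et al. (2024) treat the noise-free case. Without decoupling, existing methods restrict the kernels or give up exactness. Fortune et al. (2026) and Nuijten et al. (2026) allow nonorthogonal bases and obtain costs linear in $n$ for kernels with a state-space form. Feinberg et al. (2018) and Gardner et al. (2018) use truncated iterations and stochastic trace estimates.

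In this paper, we keep both arbitrary kernels and exactness. We arrange all ILMMs in a hierarchy indexed by an *order* $r\in\{0,\dots,m\}$, with the decoupled models at $r=0$. Our main result (Prop. 3) is that inference and learning take time linear in both $m$ and $r$, with no more memory than the OILMM. Standard structured elimination is quadratic in $r$. At the top of the hierarchy, the time for an unrestricted ILMM drops from cubic to quadratic in $m$, and the memory from quadratic to linear. Sec. 4 shows in what sense these costs are optimal.

The algorithm joins two classical ideas. One writes a semiseparable operator as a triangular operator plus one of low rank (Gohberg & Kaashoek, 1984; Gesztesy & Makarov, 2003), as in marching methods for elliptic equations (Bank & Rose, 1977). The other runs a Krylov method to completion as a direct solver (Hestenes & Stiefel, 1952; O'Leary, 1980; Wiedemann, 1986). For $r=m$, the second idea suffices. To our knowledge, the bound linear in $r$ and the lower bounds are new. App. A gives the algorithm, and Apps. B–G give the proofs.

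## 2. Linear Mixing Models

### 2.1. The Instantaneous Linear Mixing Model

**Mod. 1 (ILMM).** Let $x_i\sim\mathcal{GP}(0,k_i)$, $i=1,\dots,m$, be independent with unit variance. Let $H\in\mathbb R^{p\times m}$ have full column rank and let $\Sigma>0$. At inputs $t_1,\dots,t_n$ we observe
$$y_a=Hx(t_a)+\eta_a,\qquad \eta_a\sim\mathcal N(0,\Sigma)\ \text{ independently}.$$

Write $Y=[y_1,\dots,y_n]$. The *projected noise* and the *projection* are
$$C=(H^\top\Sigma^{-1}H)^{-1},\qquad T=CH^\top\Sigma^{-1}.$$
Let $K_i$ be the $n\times n$ kernel matrix of $x_i$, and abbreviate $\bar M=M\otimes I_n$ for any matrix $M$. The vector $z\in\mathbb R^{nm}$ that stacks the rows of $TY$ has covariance
$$A=\mathbf K+\bar C,\qquad \mathbf K=\operatorname{diag}(K_1,\dots,K_m).$$

### 2.2. Inference and Learning in the ILMM

Prop. 1 of Bruinsma et al. (2020) states that conditioning on $Y$ is the same as conditioning on $z$, and that
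$$\log p(Y)=\mathcal L+\sum_{a=1}^n\log\frac{\mathcal N(y_a\mid0,\Sigma)}{\mathcal N(Ty_a\mid0,C)},\qquad \mathcal L=\log\mathcal N(z\mid0,A).$$
The projection and the sum involve no kernel matrices. We leave their cost out, as do the corresponding bounds for the OILMM.

Put $\alpha=A^{-1}z$. Learning uses $\mathcal L$ and its differential
$$\mathrm d\mathcal L=\tfrac12\operatorname{tr}[(\alpha\alpha^\top-A^{-1})\,\mathrm dA]-\alpha^\top\mathrm dz.\tag{1}$$
For inference, take test inputs $t_1^*,\dots,t_n^*$. Let $x_i^*$ collect the values of $x_i$ there, and let $K_i^*=(k_i(t_a^*,t_b))_{a,b}$ and $K_i^{**}=(k_i(t_a^*,t_b^*))_{a,b}$. With subscripts $i,j$ selecting blocks of size $n$,
$$\mathbb E[x_i^*\mid Y]=K_i^*\alpha_i,\qquad \operatorname{Cov}(x_i^*,x_j^*\mid Y)=\delta_{ij}K_i^{**}-K_i^*(A^{-1})_{ij}K_j^{*\top}.\tag{2}$$

Time is the number of operations in exact real arithmetic. We fix any $\gamma\in(2,3]$ for which $n\times n$ matrices can be multiplied in $O(n^\gamma)$ time, and write $\omega$ for the infimum of such $\gamma$. Ordinary multiplication gives $\gamma=3$, and a recent preprint proves $\omega\le9/4$ (OpenAI, 2026).

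## 3. The Semiseparable Instantaneous Linear Mixing Model

The OILMM is cheap because $C$ is diagonal. A triangular $C$ would be just as cheap, since $A$ would then be block triangular. A symmetric matrix is triangular only if it is diagonal, but many symmetric matrices are triangular up to a correction of low rank.

**Mod. 2 (Semiseparable ILMM, SILMM).** An SILMM of order $r\le m$ is an ILMM together with $d\in\mathbb R^m$ and $U,V\in\mathbb R^{m\times r}$, with rows $u_i^\top$ and $v_i^\top$, such that
$$C_{ij}=u_i^\top v_j+d_i\delta_{ij}\qquad\text{for all } i\le j.$$
Equivalently, $L=C-UV^\top$ is lower triangular with diagonal $d$. The model is *regular* if every $K_i+d_iI_n$ is invertible.

Regularity is automatic when all $d_i>0$. In general, it excludes at most $n$ values of each $d_i$.

### 3.1. Generality of the SILMM

**Prop. 1.** An ILMM is a regular SILMM of order $r$ in each of the following cases:

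1. $C$ is diagonal and $r=0$.
2. $C$ is a positive diagonal matrix plus a matrix of rank at most $r$.
3. $C$ is arbitrary and $r=m$.
4. All $K_i>0$, $1\le r<m$, and $J=H^\top\Sigma^{-1}H$ satisfies $J_{ij}=0$ for $|i-j|>r$ and $J_{ij}\ne0$ for $|i-j|=r$.

Case (1) contains the OILMM and the model of Truffinet et al. (2023). Case (4) covers overlapping local bases, such as B-splines, with a separate noise variance for every output.

The order also has a geometric meaning. Let $H_{\le k}$ and $H_{>k}$ be the first $k$ and the last $m-k$ basis vectors. Define the *coupling rank* of an ILMM as
$$\max_k\ \operatorname{rank}(H_{\le k}^\top\Sigma^{-1}H_{>k}).$$
It is the largest number of directions in which the two parts of the whitened basis fail to be orthogonal.

**Prop. 2.** An SILMM of order $r$ has coupling rank at most $r$. Moreover, an ILMM has coupling rank at most $r$ if and only if
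$$C_{ii}=c_i,\qquad C_{ij}=g_i^\top R_{i+1}\cdots R_{j-1}h_j\quad(i<j)\tag{3}$$
for some $c_i\in\mathbb R$, $g_i,h_j\in\mathbb R^r$, and $R_k\in\mathbb R^{r\times r}$. For fixed kernels, Lebesgue-almost every choice of these parameters with $C>0$ gives a regular SILMM of order $r$. Hence every ILMM of coupling rank at most $r$ is a limit of regular SILMMs of order $r$ with the same kernels and the same $\Sigma$.

Both propositions are proven in App. B.

### 3.2. Choice of Basis

Given $\Sigma$ and $C$, the bases with projected noise $C$ are exactly $H=\Sigma^{1/2}OC^{-1/2}$, where $O$ has orthonormal columns. The order therefore restricts neither the observation noise nor the column space of $H$. One can learn $O$, $\Sigma$, and $(d,U,V)$ subject to $C>0$. At order $m$, one can learn $H$ directly.

### 3.3. Triangular Projected Noise

Define
$$B=\mathbf K+\bar L,\qquad Z=I_{nr}+\bar V^\top B^{-1}\bar U.$$
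The matrix $B$ is block lower triangular, and regularity says that it is invertible. Since $A=B+\bar U\bar V^\top$, the determinant lemma and Woodbury's identity give
$$|A|=|B|\,|Z|,\qquad A^{-1}=B^{-1}-B^{-1}\bar UZ^{-1}\bar V^\top B^{-1}.\tag{4}$$
Here $Z$ is invertible because $|A|>0$.

Three observations make (4) efficient.

- A system in $B$ is solved by one sweep through the latent processes. With $n$ right-hand sides, a sweep costs as much as inference in the OILMM (App. C).
- Factorising $Z$ would cost $O(n^\gamma r^\gamma)$, which is too much for large $r$. Instead, $r$ block Lanczos steps, each using a constant number of sweeps, give $|Z|$ and a factorisation of $Z^{-1}$ (App. D).
- The blocks of $B^{-1}$ below the diagonal are expensive, but they are never needed. The matrix $A^{-1}$ is symmetric, and above the diagonal $B^{-1}$ vanishes (App. E).

### 3.4. Inference and Learning

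The following proposition is our main result.

**Prop. 3.** Consider a regular SILMM of order $r\le n$ with arbitrary kernels. There is a randomised algorithm that runs in
$$O(n^\gamma m(r+1))\ \text{ time}\qquad\text{and}\qquad O(n^2m)\ \text{ memory}$$
and, with probability one, computes the following exactly:

1. $\mathcal L$ and its gradients with respect to $z$ and $K_1,\dots,K_m$;
2. the posterior mean and covariance matrix of every $x_i^*$;
3. if $m\le n$, also the gradient of $\mathcal L$ with respect to $C$ and the $m\times m$ posterior covariance of $x(t_a^*)$ for every $a$.

The randomness only prevents a breakdown of the Lanczos recurrence, and the output does not depend on it. The cost does not depend on any condition number. Taking $r=m$ and using Prop. 1(3) removes all structural assumptions.

**Cor. 1.** In every ILMM with $m\le n$, all quantities in Prop. 3 can be computed exactly, with probability one, in $O(n^\gamma m^2)$ time and $O(n^2m)$ memory.

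Tab. 1 compares these costs with those of elimination. For order $r$, the baseline applies quasiseparable factorisation (Dewilde & van der Veen, 1998; Eidelman & Gohberg, 1999) to $A$, which takes $O(m/r)$ steps on matrices of size $O(nr)$. The saving is a factor $r$ for ordinary multiplication and $r^{\gamma-2}$ in general.

*Tab. 1. Orders of growth for exact inference and learning when $m\le n$.*

| Model | Elimination: time | Elimination: memory | Prop. 3: time | Prop. 3: memory |
|---|---|---|---|---|
| Decoupled (OILMM) | $n^\gamma m$ | $n^2m$ | $n^\gamma m$ | $n^2m$ |
| Regular, order $r\ge1$ | $n^\gamma mr^{\gamma-1}$ | $n^2mr$ | $n^\gamma mr$ | $n^2m$ |
| Any ILMM | $n^\gamma m^\gamma$ | $n^2m^2$ | $n^\gamma m^2$ | $n^2m$ |

Predictions for the outputs follow by applying $H$. All $np$ predictive variances take a further $O(npm^2)$ time, because the latent processes are now correlated under the posterior.

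### 3.5. Missing Data

Removing rows of $H$ destroys orthogonality, so the OILMM resorts to an approximation when data are missing. The cost in Cor. 1 is unaffected, as App. F shows.

**Prop. 4.** Let $m\le n$, and let each input $t_a$ have its own basis $H_a$, of any rank and with any number of rows, and its own noise $\Sigma_a>0$. Suppose that $H_a^\top\Sigma_a^{-1}H_a$, $H_a^\top\Sigma_a^{-1}y_a$, and $\log\mathcal N(y_a\mid0,\Sigma_a)$ are given. Then $\log p(Y)$ and the posterior means and covariances in Prop. 3 can be computed exactly, with probability one, in $O(n^\gamma m^2)$ time and $O(n^2m)$ memory.

## 4. Limits of Scaling

We now ask whether the factor $r$ can be removed. Both results in this section allow arbitrary unit-variance kernel matrices and are proven in App. G.

### 4.1. Arithmetic Circuits

**Prop. 5.** Let $n=3q$, $m=3s^2c$, and $r=6s$ for integers $q,c\ge1$ and $s\ge2$. Every arithmetic circuit, divisions allowed, that computes $|A|$ or $|A|^2$ from the kernel matrices and $(d,U,V)$ has size
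$$\Omega(n^\omega m\,r^{\omega-2}).$$

Taking $c=1$ and $m=n$ gives $\Omega(n^\omega m^{\omega/2})$. So, unless $\omega=2$, no circuit achieves the OILMM's cost $n^{\omega+o(1)}m$ for all ILMMs.

### 4.2. Counting Cliques

For ordinary matrix multiplication, the following reductions match Prop. 3.

**Prop. 6.** Each count below can be recovered from a constant number of evaluations of $\mathcal L$, each to an additive error that is inverse polynomial in $nm$. The instances can be built in $O(n^2m+m^3)$ time, and their matrices $A$ have condition number at most $7$.

1. The number of triangles in a graph with $N=qsb$ vertices, $s\ge2$, using regular SILMMs with $n=3q$, $m=3s^2b^3$, and $r=6s$.
2. The number of 5-cliques in a graph with $N$ vertices, $N$ a power of $4$, using ILMMs with $n=m=10N$.

In (1), $n^3mr=\Theta(N^3)$, and the parameters cover all $1\le r\le\sqrt m$ up to constant factors. In (2), $n^3m^2=\Theta(N^5)$. When $m\le n$, a polynomial improvement on $n^3mr$ in either regime therefore gives a polynomial improvement on exhaustive search. In particular, an $O(n^3m^{2-\delta})$ algorithm for all ILMMs, with $0<\delta\le1$, would count 5-cliques in $O(N^{5-\delta})$ time.

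Such improvements are known only through algebraic techniques like fast matrix multiplication. It is conjectured that "combinatorial" algorithms, an informal class, cannot achieve them (Abboud et al., 2018; see Cui et al., 2026, for recent progress). In this sense Prop. 3 is optimal for $\gamma=3$, just as the cost $n^3$ is optimal for a single Gaussian process (Musco et al., 2018).

## 5. Discussion and Conclusion

Linear scaling in the number of latent processes does not require them to be independent under the posterior. It holds for every regular SILMM of bounded order, and the cost grows only linearly with the order, up to the unrestricted ILMM.

Our results are operation counts. Marching and Lanczos recurrences can both amplify rounding errors, and we make no claim about floating-point stability or measured runtimes. Three theoretical questions remain open:

- For $\gamma=3$, the lower bounds do not match at every order between $\sqrt m$ and $m$.
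- With fast multiplication, there is a gap between $r^{\omega-2}$ and $r$.
- The exceptional models in Prop. 2 are solved exactly by Cor. 1, but at the cost of order $r$ we reach them only as limits.

---

# Supplementary Material

## Notation and Assumptions

We write $|M|$ for the determinant of a matrix, $\|M\|$ for its operator norm, and $[\,\cdot\,]$ for an indicator. A *panel* is a matrix with $n$ columns, viewed as a stack of $n\times n$ blocks.

An invertible $n\times n$ matrix can be inverted, and its determinant found, in $O(n^\gamma)$ time (Bunch & Hopcroft, 1974). By cutting into square blocks, the product of an $a\times b$ and a $b\times c$ matrix takes time
$$O(abc\,\min(a,b,c)^{\gamma-3}).\tag{5}$$

## A. How to Implement the SILMM

**Latent process step.** Compute $F_i=(K_i+d_iI_n)^{-1}$ and $|K_i+d_iI_n|$ for all $i$. If $r=0$, then $A^{-1}=\operatorname{diag}(F_1,\dots,F_m)$ and $|A|=\prod_i|K_i+d_iI_n|$, so stop here.

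**Lanczos step.** Draw a diagonal matrix $\Delta\in\mathbb R^{nr\times nr}$ and a panel $Q_1\in\mathbb R^{nr\times n}$, both with independent standard normal entries. Let $M=\Delta Z^\top Z\Delta$. The matrices $Z$ and $M$ are never formed, only applied to panels (App. C). Starting from $P_1=Q_1$, compute
$$N_k=Q_k^\top Q_k,\qquad G_k=P_k^\top MP_k\qquad(k\le r)$$
and, for $k<r$,
$$Q_{k+1}=MQ_k-\sum_{j=\max(1,k-1)}^{k}Q_jN_j^{-1}(Q_j^\top MQ_k),\qquad P_{k+1}=Q_{k+1}-P_kG_k^{-1}(P_k^\top MQ_{k+1}).\tag{6}$$

**Accumulation step.** As soon as $P_k$ is available, form the $nm\times n$ panels
$$\Phi_k=B^{-1}\bar U\Delta P_kG_k^{-1},\qquad\Psi_k=B^{-\top}\bar VZ\Delta P_k,$$
with blocks $\Phi_{k,i}$ and $\Psi_{k,i}$. Add their contributions to the following quantities, and then discard them:
$$|A|^2=\frac1{|\Delta|^2}\prod_{i=1}^m|K_i+d_iI_n|^2\prod_{k=1}^r\frac{|G_k|}{|N_k|},\tag{7}$$
$$\alpha=B^{-1}z-\sum_{k=1}^r\Phi_k(\Psi_k^\top z),\qquad(A^{-1})_{ii}=F_i-\sum_{k=1}^r\Phi_{k,i}\Psi_{k,i}^\top.\tag{8}$$
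The cross terms needed for Prop. 3(3) are accumulated at the same time (App. E).

## B. Generality of the SILMM

*Proof of Prop. 1.* In (1), take $L=C$. In (2), let $L$ be the diagonal matrix and factorise the remainder as $UV^\top$. In (3), take $L=I_m$, $U=C-I_m$, and $V=I_m$. In these three cases all $d_i>0$.

Case (4) is a form of Asplund's (1959) theorem. For each $j$, let $w\in\mathbb R^m$ satisfy
$$w_1=\dots=w_r=0,\qquad (Jw)_i=\delta_{ij}\quad(1\le i\le m-r).$$
Equation $i$ determines $w_{i+r}$ from the earlier entries, because $J_{i,i+r}\neq0$. So $w$ exists, and $w_i=0$ for $i<j+r$. Let $L$ have these vectors as its columns. Then $L$ is strictly lower triangular. The first $m-r$ rows of $J(C-L)=I_m-JL$ vanish, so $C-L$ has rank at most $r$. Here $d=0$, and the model is regular because $K_i>0$. ∎

*Proof of Prop. 2.* Partition $C$ and $J=C^{-1}$ after index $k$. Then $C_{11}J_{12}+C_{12}J_{22}=0$ with $C_{11}$ and $J_{22}$ invertible, so $J_{12}$ and $C_{12}$ have equal rank. The coupling rank is thus $\max_k\operatorname{rank}C^{(k)}$, where $C^{(k)}=(C_{ij})_{i\le k<j}$. Under Mod. 2 or under (3), $C^{(k)}$ factors through $\mathbb R^r$, so the coupling rank is at most $r$.

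The converse is the usual state-space realisation (Dewilde & van der Veen, 1998). For $k<m$, choose a matrix $W_k$ with $r$ rows, and columns indexed by $k+1,\dots,m$, that has the same row space as $C^{(k)}$. Row $k$ of $C^{(k)}$ equals $g_k^\top W_k$ for some $g_k$. For $k\geq2$, let $h_k$ be the first column of $W_{k-1}$. If $k<m$, deleting this column leaves rows in the row space of $C^{(k)}$, so $W_{k-1}=[h_k,\ R_kW_k]$ for some $R_k$. By induction, column $j$ of $W_i$ is $R_{i+1}\cdots R_{j-1}h_j$, which gives (3).

For almost all parameters, $R_2,\dots,R_{m-1}$ are invertible. Put $\Pi_k=R_2\cdots R_k$, with $\Pi_1=I_r$, and set
$$u_i^\top=g_i^\top\Pi_i^{-1}\ \ (i<m),\qquad v_j=\Pi_{j-1}h_j\ \ (j>1),\qquad u_m=v_1=0,\qquad d_i=c_i-u_i^\top v_i.$$
This is an SILMM of order $r$. Given the other parameters, regularity excludes at most $n$ values of each $c_i$. By Fubini's theorem, it holds almost everywhere.

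The condition $C>0$ is open, so every $C>0$ of the form (3) is a limit of regular matrices $C'$ of order $r$. The basis $H'=HC^{1/2}C'^{-1/2}$ has projected noise $C'$ and tends to $H$. ∎

## C. Cost of a Sweep

**Lem. 1.** Let $1\le r\le\min(m,n)$, and let $F_1,\dots,F_m$ be given. Each of $B^{-1}$, $\bar U$, $\bar V$, $Z$, and their transposes can be applied to a panel in $O(n^\gamma m)$ time and $O(n^2m)$ memory.

*Proof.* When taking scalar combinations of blocks, we flatten each block into a row of length $n^2$. Applying $\bar U$ is then a product of an $m\times r$ and an $r\times n^2$ matrix. By (5), it costs $O(n^2mr^{\gamma-2})$, which is $O(n^\gamma m)$ since $r\le n$. The same holds for $\bar V$, $\bar U^\top$, and $\bar V^\top$.

For $i>j$, symmetry of $C$ gives
$$L_{ij}=u_j^\top v_i-u_i^\top v_j=a_i^\top b_j,\qquad a_i=(v_i,-u_i),\quad b_j=(u_j,v_j)\in\mathbb R^{2r}.$$
The solution of $BW=X$ satisfies
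$$W_i=F_i\Big(X_i-\sum_{j<i}L_{ij}W_j\Big).$$
The $m$ products with the $F_i$ cost $O(n^\gamma m)$. It remains to bound the cost of the sums.

Split the indices into at most $2m/r$ consecutive runs of length at most $r$, and process the runs in order. Maintain the $2r\times n^2$ matrix $S=\sum_jb_jW_j$, where $W_j$ is flattened and $j$ ranges over the finished runs. The contribution of these runs to index $i$ is $a_i^\top S$. Computing it for all $i$ in a run, and updating $S$ after the run, costs $O(n^2r^{\gamma-1})$ by (5).

Inside a run, form the required entries of $L$ in $O(r^\gamma)$ time and recurse: solve the first half, subtract its contribution from the second half with one matrix product, and solve the second half. Apart from the products with the $F_i$, the cost for length $s$ satisfies
$$f(s)\le f(\lfloor s/2\rfloor)+f(\lceil s/2\rceil)+O(n^2s^{\gamma-1}).$$
Since $\gamma>2$, this gives $f(r)=O(n^2r^{\gamma-1})$. All runs together cost $O(n^2mr^{\gamma-2})=O(n^\gamma m)$.

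For $B^{-\top}$, reverse the order of the indices and exchange $a_i$ and $b_i$. The matrices $Z$ and $Z^\top$ are applied by composition. All arrays have $O(n^2m)$ entries in total. ∎

## D. Exact Termination of the Lanczos Step

Random diagonal scaling is a standard device in exact linear algebra (Wiedemann, 1986; Eberly & Kaltofen, 1997). We prove the block version that we need.

**Lem. 2.** Let $Z\in\mathbb R^{nr\times nr}$ be any invertible matrix. With probability one, $\Delta$ and all $N_k$ and $G_k$ in the Lanczos step are invertible, and
$$|Z|^2=\frac1{|\Delta|^2}\prod_{k=1}^r\frac{|G_k|}{|N_k|},\qquad Z^{-1}=\sum_{k=1}^r(\Delta P_kG_k^{-1})(Z\Delta P_k)^\top.$$
Each of the $r$ iterations applies $Z$ and $Z^\top$ to $O(1)$ panels, takes $O(n^\gamma r)$ further time, and stores $O(1)$ panels.

*Proof.* The costs can be read off from (6).

We first show that $\mathcal K=[Q_1,MQ_1,\dots,M^{r-1}Q_1]$ is almost surely invertible. Its determinant is a polynomial in the entries of $\Delta$ and $Q_1$, so it suffices to find one point where it is nonzero.

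Let $0<\lambda\le\Lambda$ be the extreme eigenvalues of $Z^\top Z$, so that $\lambda\Delta^2\le M\le\Lambda\Delta^2$. Choose $\Delta>0$ with $\Delta_{j+1,j+1}^2>(\Lambda/\lambda)\Delta_{jj}^2$ for all $j$. By the Courant–Fischer theorem, the $j$th smallest eigenvalue of $M$ lies in $[\lambda\Delta_{jj}^2,\Lambda\Delta_{jj}^2]$. These intervals are disjoint, so the eigenvalues are distinct. Let $w$ be the sum of an eigenbasis of $M$. By the Vandermonde determinant, $w,Mw,\dots,M^{nr-1}w$ are linearly independent. For
$$Q_1=[w,M^rw,\dots,M^{(n-1)r}w],$$
these vectors are exactly the columns of $\mathcal K$, so $|\mathcal K|\ne0$.

Now assume that $\Delta$ and $\mathcal K$ are invertible, so that $M>0$. Let $\mathcal V_k$ be the span of the first $nk$ columns of $\mathcal K$, with $\mathcal V_k=\{0\}$ for $k\le0$. Note that $M\mathcal V_{k-1}\subseteq\mathcal V_k$. We claim that, for $k\le r$:

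*(i)* $Q_k$ and $P_k$ differ from $M^{k-1}Q_1$ by panels with columns in $\mathcal V_{k-1}$;

*(ii)* the columns of $Q_k$ and of $MP_k$ are orthogonal to $\mathcal V_{k-1}$.

Both claims hold for $k=1$. Suppose that they hold up to $k<r$. By *(i)*, the columns of $Q_1,\dots,Q_k$ form a basis of $\mathcal V_k$, as do those of $P_1,\dots,P_k$. Hence $N_k$ and $G_k$ are invertible, and (6) gives *(i)* for $k+1$.

Since $M$ is symmetric, *(ii)* gives $MQ_k\perp\mathcal V_{k-2}$. The recurrence removes the components of $MQ_k$ along $Q_{k-1}$ and $Q_k$, so $Q_{k+1}\perp\mathcal V_k$. It follows that $MQ_{k+1}\perp\mathcal V_{k-1}$, and therefore $MP_{k+1}\perp\mathcal V_{k-1}$. Finally, $P_k^\top MP_{k+1}=0$ by (6). This proves *(ii)* for $k+1$.

Let $Q=[Q_1,\dots,Q_r]$ and $P=[P_1,\dots,P_r]$. By *(i)*, $|Q|=|P|=|\mathcal K|\neq0$. By *(ii)*, $Q^\top Q=\operatorname{diag}(N_k)$ and $P^\top MP=\operatorname{diag}(G_k)$. Thus all $N_k$ and $G_k$ are invertible, and
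$$|M|=\prod_k\frac{|G_k|}{|N_k|},\qquad M^{-1}=\sum_kP_kG_k^{-1}P_k^\top.$$
The lemma follows from $|M|=|\Delta|^2|Z|^2$ and $Z^{-1}=\Delta M^{-1}\Delta Z^\top$. ∎

## E. Proof of Prop. 3

The latent process step costs $O(n^\gamma m)$. Together with (1) and (2), this settles $r=0$.

Let $r\ge1$. Substituting Lem. 2 into (4) gives (7) and
$$A^{-1}=B^{-1}-\sum_{k=1}^r\Phi_k\Psi_k^\top.$$
The matrix $B^{-1}$ is block lower triangular with diagonal blocks $F_i$. Hence (8) holds, and
$$(A^{-1})_{ij}=-\sum_{k=1}^r\Phi_{k,i}\Psi_{k,j}^\top\qquad(i<j).\tag{9}$$

By Lems. 1 and 2, one iteration takes $O(n^\gamma m)$ time and $O(n^2m)$ memory. This includes forming $\Phi_k$ and $\Psi_k$ and updating (7) and (8). The vector $B^{-1}z$ takes one more sweep. After $r$ iterations we have $\alpha$, all $(A^{-1})_{ii}$, and $\log|A|=\frac12\log|A|^2$, and therefore $\mathcal L$. By (1),
$$\nabla_z\mathcal L=-\alpha,\qquad\nabla_{K_i}\mathcal L=\tfrac12\big(\alpha_i\alpha_i^\top-(A^{-1})_{ii}\big).$$
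This proves part (1). Part (2) follows from formula (2) with $O(m)$ further products of $n\times n$ matrices.

For part (3), let $m\le n$, and let $D_1,\dots,D_m$ be any $n\times n$ matrices. We compute the diagonal entries of all $D_i(A^{-1})_{ij}D_j^\top$. The case $i=j$ follows from (8). By symmetry of $A^{-1}$, it remains to treat $i<j$.

In iteration $k$, form all $D_i\Phi_{k,i}$ and $D_i\Psi_{k,i}$ in $O(n^\gamma m)$ time. Let $\phi_{k,a}$ and $\psi_{k,a}$ be the $m\times n$ matrices whose $i$th rows are row $a$ of $D_i\Phi_{k,i}$ and of $D_i\Psi_{k,i}$, respectively. By (9),
$$\big(D_i(A^{-1})_{ij}D_j^\top\big)_{aa}=-\sum_{k=1}^r(\phi_{k,a}\psi_{k,a}^\top)_{ij}\qquad(i<j).$$
By (5), the $n$ products in one iteration cost $O(n^2m^{\gamma-1})=O(n^\gamma m)$. The running sums have $nm^2\le n^2m$ entries.

Taking $D_i=K_i^*$ gives the posterior covariances of all $x(t_a^*)$, by (2). Taking $D_i=I_n$ gives
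$$(\nabla_C\mathcal L)_{ij}=\tfrac12\big(\alpha_i^\top\alpha_j-\operatorname{tr}(A^{-1})_{ij}\big).\qquad∎$$

## F. Missing Data

*Proof of Prop. 4.* Stack the observations as $y=\mathbf Hx+\eta$, where $x\sim\mathcal N(0,\mathbf K)$ and $\eta\sim\mathcal N(0,\boldsymbol\Sigma)$. Put
$$S=\mathbf H\mathbf K\mathbf H^\top+\boldsymbol\Sigma,\qquad\mathbf J=\mathbf H^\top\boldsymbol\Sigma^{-1}\mathbf H,\qquad b=\mathbf H^\top\boldsymbol\Sigma^{-1}y,\qquad Z=I_{nm}+\mathbf J\mathbf K.$$
The determinant lemma gives $|S|=|\boldsymbol\Sigma||Z|$, so $|Z|>0$. From $Z\mathbf H^\top=\mathbf H^\top\boldsymbol\Sigma^{-1}S$ we get $\mathbf H^\top S^{-1}=Z^{-1}\mathbf H^\top\boldsymbol\Sigma^{-1}$. Hence
$$\log p(Y)=\sum_a\log\mathcal N(y_a\mid0,\Sigma_a)-\tfrac12\log|Z|+\tfrac12b^\top\mathbf KZ^{-1}b,$$
and (2) holds with $\alpha=Z^{-1}b$ and with $A^{-1}$ replaced by $Z^{-1}\mathbf J$.

When the coordinates are ordered by input, $\mathbf J$ is block diagonal with the $m\times m$ blocks $H_a^\top\Sigma_a^{-1}H_a$. Applying it to a panel costs $O(n^2m^{\gamma-1})=O(n^\gamma m)$ by (5). Applying $\mathbf K$ also costs $O(n^\gamma m)$. So Lem. 2 with $r=m$ gives $|Z|$ and
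$$Z^{-1}\mathbf J=\sum_{k=1}^m(\Delta P_kG_k^{-1})(\mathbf JZ\Delta P_k)^\top,$$
one term at a time, in $O(n^\gamma m^2)$ time. Accumulate $Z^{-1}b$ and the covariances as in App. E. ∎

## G. Lower Bounds

Musco et al. (2018) read triangles off a dense log-determinant. We use the same principle, but must fit the graph into the form $\mathbf K+\bar C$.

### G.1. Encoding a Trace in the Likelihood

Fix $\ell\ge3$, and partition the latent processes into groups $\mathcal I_1,\dots,\mathcal I_\ell$, indexed modulo $\ell$. Let $E$ be a symmetric $m\times m$ matrix with $\|E\|\le2$ whose nonzero entries all join adjacent groups. Give process $i$ a $q\times q$ matrix $M_i$. Our target is
$$\tau=\sum_{i_1\in\mathcal I_1,\dots,i_\ell\in\mathcal I_\ell}E_{i_1i_2}E_{i_2i_3}\cdots E_{i_\ell i_1}\operatorname{tr}(M_{i_1}\cdots M_{i_\ell}).$$

Let $n=\ell q$, and let $e_1,\dots,e_\ell$ be the unit vectors of $\mathbb R^\ell$. For $\xi\in\mathbb R^\ell$ and $i\in\mathcal I_g$, define
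$$X_i=e_ge_{g+1}^\top\otimes M_i+e_{g+1}e_g^\top\otimes M_i^\top,\qquad K_i=I_n+\xi_gX_i.$$
Each $K_i$ has unit diagonal, and $\|X_i\|=\|M_i\|$. Also define
$$\Gamma=\tfrac12I_m+\tfrac18E,\qquad C=\Gamma^{-1}-I_m.$$
The spectrum of $\Gamma$ lies in $[\frac14,\frac34]$, and that of $C$ in $[\frac13,3]$. For small $\xi$, these matrices define an ILMM with $H=I_m$ and $\Sigma=C$. Let $\mathcal L(\xi)$ be its value of $\mathcal L$ at $z=0$.

**Lem. 3.** The Taylor coefficient of $\xi_1\cdots\xi_\ell$ in $\mathcal L(\xi)$ is $(-\frac18)^\ell\tau$. Moreover, suppose that all $\|M_i\|\le q$, and let $\varepsilon=(8^{\ell+1}nm^3q^{\ell+1})^{-1}$. If $\hat{\mathcal L}_\sigma$ is within $\varepsilon^{\ell+1}$ of $\mathcal L(\varepsilon\sigma)$ for every $\sigma\in\{\pm1\}^\ell$, then
$$\hat\tau=\Big(-\frac8\varepsilon\Big)^\ell\,2^{-\ell}\sum_\sigma\sigma_1\cdots\sigma_\ell\,\hat{\mathcal L}_\sigma$$
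is within $1/(4m^2)$ of $\tau$.

*Proof.* Let $X^{(g)}$ be block diagonal, with blocks $X_i$ for $i\in\mathcal I_g$ and zero otherwise. Put $X=\sum_g\xi_gX^{(g)}$. Then $A=\bar\Gamma^{-1}+X$, so
$$\mathcal L(\xi)=\mathcal L(0)+\frac12\sum_{j\ge1}\frac{(-1)^j}j\operatorname{tr}\big((X\bar\Gamma)^j\big).\tag{10}$$

The monomial $\xi_1\cdots\xi_\ell$ arises only for $j=\ell$, from the terms $\operatorname{tr}(X^{(g_1)}\bar\Gamma\cdots X^{(g_\ell)}\bar\Gamma)$ in which $(g_1,\dots,g_\ell)$ is a permutation. Such a term vanishes unless cyclically consecutive groups are adjacent. This leaves the $2\ell$ rotations and reversals of $(1,\dots,\ell)$. By cyclicity of the trace and by transposition, each equals
$$8^{-\ell}\sum_{i_1\in\mathcal I_1,\dots,i_\ell\in\mathcal I_\ell}E_{i_1i_2}\cdots E_{i_\ell i_1}\operatorname{tr}(X_{i_1}\cdots X_{i_\ell}).$$
The second summand of $X_{i_g}$ ends in $e_g^\top$, while the summands of $X_{i_{g+1}}$ begin with $e_{g+1}$ and $e_{g+2}$. As $\ell\ge3$, these products vanish. Only first summands survive, so $\operatorname{tr}(X_{i_1}\cdots X_{i_\ell})=\operatorname{tr}(M_{i_1}\cdots M_{i_\ell})$. The coefficient is therefore $\frac12\cdot\frac{(-1)^\ell}{\ell}\cdot2\ell\cdot8^{-\ell}\tau$, as claimed.

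The signed average over $\sigma$ keeps only the monomials that are odd in every variable. Among those of degree at most $\ell$, it keeps only $\xi_1\cdots\xi_\ell$. At $\xi=\varepsilon\sigma$ we have $\|X\bar\Gamma\|\le\varepsilon q\le\frac12$, so the terms of (10) with $j>\ell$ sum to at most $nm(\varepsilon q)^{\ell+1}$ in absolute value. The error in $\hat\tau$ is thus at most
$$8^\ell\varepsilon\,(nmq^{\ell+1}+1)\le\frac1{4m^2}.\qquad∎$$

### G.2. Matrix Products at Low Order

Let $\ell=3$. Index the $m=3s^2c$ processes lexicographically by $(l,g,u,v)$, where $1\le l\le c$, $g$ is the group, and $1\le u,v\le s$. Given $qs\times qs$ matrices $S^{l,g}$, let $M_{(l,g,u,v)}$ be the $q\times q$ block of $S^{l,g}$ in position $(u,v)$. Put $E=I_c\otimes E_0$ with $E_0=R+R^\top$, where
$$R_{(g,u,v),(g',u',v')}=s^{-1}\,[g'=g+1]\,[u'=v].$$
The matrix $R$ has three nonzero blocks, in distinct block rows and block columns. Each has rank $s$ and norm $1$. So $\|E_0\|\le2$ and $\operatorname{rank}E_0\le6s$. By construction,
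$$\tau=s^{-3}\sum_{l=1}^c\operatorname{tr}(S^{l,1}S^{l,2}S^{l,3}).\tag{11}$$

The projected noise is
$$C=I_m+I_c\otimes W_0,\qquad W_0=-\tfrac14\big(\tfrac12I+\tfrac18E_0\big)^{-1}E_0.$$
Here $\|W_0\|\le2$, and $W_0=U_0V_0^\top$ for matrices $U_0,V_0$ with $6s$ columns. To obtain order $6s$ for the whole model, we perturb $C$. For $0<\theta\le\frac1{48}$, set
$$C_\theta=I_m+(\theta^{|l-l'|})_{l,l'}\otimes W_0,\qquad U=(\theta^{-l})_l\otimes U_0,\qquad V=(\theta^{l})_l\otimes V_0.$$
Block $(l,l')$ of $UV^\top$ is $\theta^{l'-l}W_0$, so $C_\theta-UV^\top$ is lower triangular with unit diagonal. Furthermore,
$$\|C_\theta-C\|\le\frac{2\theta}{1-\theta}\|W_0\|\le8\theta\le\tfrac16.\tag{12}$$
Hence $C_\theta>0$ defines a regular SILMM of order $6s$, with all $d_i=1$.

### G.3. Proof of Prop. 5

We use two standard facts (see Bürgisser et al., 1997).

*(a)* A trilinear form computed by a division-free circuit of size $t$ has tensor rank $O(t)$ (Baur & Strassen, 1983; Strassen, 1973).

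*(b)* Consider the form $\sum_{l=1}^c\operatorname{tr}(S^{l,1}S^{l,2}S^{l,3})$ in $3c$ matrices of indeterminates, each of size $N\times N$ with $N\ge2$. If it is a limit of forms of tensor rank at most $t$, then $cN^\omega\le t$ (Schönhage, 1981).

Suppose that a circuit of size $t$ computes $|A|$ or $|A|^2$. Its inputs are $(d,U,V)$ and the entries of the $K_i$ above the diagonal. The inputs at which it never divides by zero form a dense set. Fix such an input with $A>0$. Add $\xi_gX_i$ to $K_i$ for $i\in\mathcal I_g$, with $X_i$ as in Apps. G.1–G.2 and with the entries of the $S^{l,g}$ treated as indeterminates.

Evaluate the circuit modulo $\xi_1^2,\xi_2^2,\xi_3^2$. Each gate then carries eight coefficients, of which the constant one is a real number. Divisions, and a final logarithm, become finite power series. So the coefficient of $\xi_1\xi_2\xi_3$ in $\log|A|$ has a division-free circuit of size $O(t)$. This coefficient is a trilinear form in the three groups of indeterminates, and by *(a)* it has rank $O(t)$.

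The coefficients of this form are polynomials in the entries of $A^{-1}$, so they depend continuously on the chosen input. Let the input tend to $K_i=I_n$ and the parameters of $C_\theta$, and then let $\theta\to0$. By Lem. 3, the limit is a nonzero multiple of (11). Fact *(b)* now gives
$$t=\Omega\big(c\,(qs)^\omega\big)=\Omega(n^\omega m\,r^{\omega-2}).\qquad∎$$

### G.4. Proof of Prop. 6

In both reductions the $M_i$ have entries in $\{0,\pm1\}$, so $\|M_i\|\le q$ and Lem. 3 applies. The spectrum of each $K_i$ lies in $[\frac12,\frac32]$. By (12), the spectrum of $A$ lies in $[\frac23,\frac{14}3]$, which gives the condition number. Writing down the kernel matrices takes $O(n^2m)$ time, and computing the noise takes $O(m^3)$ time.

**Triangles.** Split the adjacency matrix into $b\times b$ blocks of size $qs$. Use App. G.2 with $c=b^3$. For the $l$th triple $(\beta_1,\beta_2,\beta_3)\in\{1,\dots,b\}^3$, let $S^{l,g}$ be block $(\beta_g,\beta_{g+1})$. By (11), $s^3\tau$ is the trace of the cubed adjacency matrix, which is six times the number of triangles.

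On the segment from $C$ to $C_\theta$ we have $\|A^{-1}\|\le2$. By (1) and (12), replacing $C$ with $C_\theta$ changes $\mathcal L$ by at most $8nm\theta$. Take $\theta=\varepsilon^4/(16nm)$, and evaluate the eight likelihoods of the resulting regular SILMMs to error $\varepsilon^4/2$. Lem. 3 gives $\tau$ to within $1/(4m^2)$. Since $s^3\le m^2$, rounding recovers the integer $s^3\tau$.

**Five-cliques.** Let $q=N$, and identify the vertices with the binary vectors of length $\log_2q$. We work with matrices indexed by pairs $(u,a)$ of vertices, and call such a matrix *local* if it is block diagonal with respect to $u$. Let $\mathsf T$ be the local matrix with
$$\mathsf T_{(u,a),(u,a')}=[\,u,a,a'\text{ form a triangle}\,],$$
and let $\mathsf S$ be the permutation $(u,a)\mapsto(a,u)$. Then
$$(\mathsf{TS})_{(u,a),(u',a')}=[a'=u]\,[\,a,u,u'\text{ form a triangle}\,].$$
So $\operatorname{tr}((\mathsf{TS})^5)$ counts the sequences $(u_j)_{j\in\mathbb Z_5}$ in which every three consecutive vertices form a triangle. Any two positions in $\mathbb Z_5$ are at distance at most two, so this trace is $120$ times the number of 5-cliques. This passage from cliques to cycles is due to Lincoln et al. (2018).

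The matrix $\mathsf S$ is not local. We factor it with the standard decomposition of the swap gate (Nielsen & Chuang, 2000). Let $\mathsf X$ be the permutation $(u,a)\mapsto(u,a+u)$, with addition modulo two, and let $\mathsf D$ be diagonal with entries $(-1)^{u\cdot a}$. Both are local. Let $W_{uu'}=q^{-1/2}(-1)^{u\cdot u'}$, a symmetric orthogonal matrix, and put $\mathsf W=W\otimes I_q$. Since
$$q^{-1}\sum_w(-1)^{w\cdot(u+a+u')}=[u'=u+a],$$
the product $\mathsf{WDW}$ is the permutation $(u,a)\mapsto(u+a,a)$. Composing the three permutations gives $\mathsf S=\mathsf X(\mathsf{WDW})\mathsf X$, and hence
$$\operatorname{tr}\big((\mathsf{TS})^5\big)=\operatorname{tr}\Big(\big((\mathsf{XTX})\,\mathsf W\,\mathsf D\,\mathsf W\big)^5\Big).\tag{13}$$

Now take $\ell=10$ groups of $q$ processes each, so that $n=m=10q$. In odd groups, let the $M_i$ be the diagonal blocks of the local matrix $\mathsf{XTX}$. In even groups, let them be the diagonal blocks of $\mathsf D$. Let every block of $E$ between adjacent groups equal $W$, so that $\|E\|\le2$. Then $\tau$ is the right-hand side of (13), which is an integer. Lem. 3 recovers it from $2^{10}$ likelihoods by rounding. ∎
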